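# Gated Transformers Provably Need Logarithmically Many Stages to Internalize Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Chain-of-Thought (ICoT) trains a model to carry out its reasoning steps in hidden states. For $k$-parity, the Log-ICoT curriculum of Huang et al. (2026) does this in $\log_2 k$ stages. We determine how far that number can be lowered. In their gated transformer, every deterministic optimizer that treats the positions of a level alike needs $\Omega(\log k)$ stages, at any inverse-polynomial gradient accuracy. For their cosine link and their accuracy, the optimum lies between $\frac14\log_2k$ and $\ln k$. We then allow any architecture and any randomized learner that uses thinking tokens only as targets, as theirs does. With a query budget of $k^C$ per token and round, reproducing the chain of an unknown parity tree takes $(\gamma(C)+o(1))\log_2k$ rounds, where

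$$\gamma(C)=\int_0^1\frac{du}{\lfloor\log_2(C/u)\rfloor}.$$

As $C$ decreases to $2$, the leading term becomes $\ln k$. A transformer trained by a level-skipping curriculum attains this bound.

## 1 Introduction

Chain-of-Thought (CoT) supervision makes some hard functions easy to learn, but generating the chain slows inference. ICoT (Deng et al., 2024) withdraws the thinking tokens over a sequence of training stages, so that the final model answers in one pass. The sequential cost then falls on training, since each stage waits for the previous one.

**Parity as a test of curriculum length.** Huang et al. (2026) decompose $k$-parity into a binary tree and withdraw one level per stage. This reduces the number of stages from $k-1$ to $\log_2k$. One might hope for far fewer, because the first stage already identifies the secret set and polynomially many samples can pay for skipping levels. We show that skipping saves only a constant factor.

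**Our contributions.**

- **A lower bound in the Log-ICoT model.** Theorem 1 keeps their task, architecture and notion of gradient oracle. It allows any step sizes, padding schedule and tokenwise losses of bounded slope. After $o(\log k)$ stages, the answer is wrong on some inputs and the last two thinking tokens are predicted at chance.
- **A speedup in the same model.** Theorem 2 shows that levels can be skipped. With the cosine link and oracle accuracy $n^{-\nu}$, the optimal number of stages is $\log_2k/(\log_2\nu+O(1))$.
- **The exact constant over all architectures.** Theorem 3 gives matching bounds for learners that use the chain only as targets.
- **A shortcut.** Proposition 2 gives a link for which one stage yields the correct answer on almost all inputs without computing the chain. The claim about the answer in Theorem 1 therefore cannot be made average-case for every link.

### 1.1 Related Work

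**CoT and its internalization.** Kim and Suzuki (2025) learn parity in one update with teacher forcing, and in logarithmically many updates without it. Their lower bound assumes that there is no intermediate supervision. Wang et al. (2025) similarly pair a logarithmic curriculum for permutation composition with hardness in the absence of easy examples. Tsilivis et al. (2026) prove internalization of parity in a different one-layer model, removing one token per phase.

Closest to our question, Li et al. (2026) show that an order-$s$ dependency among $N$ tokens gives a gradient signal of order $N^{-s}$ in a one-layer transformer. Theorem 2 uses this signal. Their calculation concerns one compressed step and does not bound the length of an adaptive curriculum. We know of no earlier lower bound on the number of ICoT stages.

**Lower bounds for gradient methods.** We use the Parseval argument for statistical queries (Blum et al., 1994) and the equivariance of training algorithms (Ng, 2004; Abbe and Boix-Adserà, 2022). Revealing a hidden structure a few levels per round is familiar from pointer chasing (Nisan and Wigderson, 1993). Section 3.2 describes the two further arguments needed here.

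## 2 Preliminaries

**Notations.** Let $k=2^L$, $k\le n=O(k)$ and $T=n+k-1$. All statements are for sufficiently large $k$, with the link and the constants $C,\nu,\delta$ fixed. Expectations are over uniform $b\in\{\pm1\}^n$. We write $\chi_A(b)=\prod_{j\in A}b_j$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Task Settings

Level $1$ consists of the $n$ input positions. For $2\le\ell\le L+1$, level $\ell$ has $N_\ell=2^{L+1-\ell}$ positions, and we set $N_1=k$. We write $\mathrm{lev}(m)$ for the level of position $m$.

A *tree* assigns disjoint pairs of children in level $\ell-1$ to the positions of each level $\ell\ge2$. Position $m$ has leaf set $A_m$ and token $b_m=\chi_{A_m}(b)$. The root $T$ carries the answer $y=b_T$, and $S=A_T$ is the secret set. Huang et al. use the tree that pairs nodes from left to right.

The $N_h$ subtrees rooted at the tree nodes of level $h$ are the *$h$-blocks*. A set of inputs is a *union of blocks* if it is the union of their leaf sets.

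### 2.2 Model

A *link* is a smooth even map $\phi:[-1,1]\to[-1,1]$ with $\phi(0)=-1$, $\phi(1)=1$, $\phi'(0)=\phi'(1)=0$ and $\phi''(0)>0$. Let $G=\|\phi'\|_\infty\ge2$. The experiments of Huang et al. use the *cosine link* $-\cos\pi z$.

By their mask and their Lemma 2 (gated connection propagation), their transformer computes

$$x_j=b_j\quad(j\le n),\qquad x_m=\phi(z_m),\quad z_m=\sum_{\mathrm{lev}(j)<\mathrm{lev}(m)}\sigma_j(w_m)\,x_j\quad(m>n).\tag{1}$$

Here $\sigma$ is the softmax, and $\theta=(w_{j,m})$ collects the attention logits that affect the output. The stage-$t$ readout at $m$ is $x_m$ if $\mathrm{lev}(m)\le t+1$. Otherwise it is the embedded token, which does not depend on $\theta$.

No visible thinking token appears in (1). The chain therefore enters training only through the targets of the loss, whatever the padding schedule.

**Proposition 1** (Huang et al., 2026, Theorem 1 and its proof). *Let the batch size be $B=\Omega(n^{2+\epsilon})$ and let the gradient oracle be $O(n^{-2-\epsilon/8})$-accurate. With probability $1-\exp(-\Omega(n^{\epsilon/2}))$, after each stage $t\le L$ of Log-ICoT, $|x_m-b_m|\le\exp(-\Omega(n^{\epsilon/16}))$ for every input and every $m$ with $\mathrm{lev}(m)\le t+1$.*

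## 3 Theoretical Results

### 3.1 Training Schemes

**Losses and stages.** A gradient query specifies $\theta$ and a loss

$$\mathcal L(\theta)=\sum_{m>n}\mathbb E\,\psi_{\mathrm{lev}(m)}(x_m,b_m),\qquad |\partial_x\psi_\ell|\le2.$$

The loss may depend on earlier answers. Level $\ell$ is *supervised* if $\psi_\ell\ne0$. A *$\tau$-accurate oracle* returns a vector within distance $\tau$ of the empirical gradient on $B$ samples.

A *stage* is either one query supervising any levels, or any number of consecutive queries supervising the same single level. The stages of Log-ICoT are of both kinds.

**Equivariant optimizers.** A level-preserving permutation $\pi$ of positions acts on parameters by $(\pi\theta)_{\pi j,\pi m}=\theta_{j,m}$. An optimizer is *equivariant* if each iterate is a deterministic function of the earlier answers that commutes with every such $\pi$. In particular, its initialization is fixed by every $\pi$.

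Gradient descent, momentum, sign descent and Adam are equivariant when started from zero. They remain so with layerwise step sizes, weight decay, clipping and rounding. Log-ICoT is therefore included.

**Target-only learners.** Our second scheme places no restriction on architecture, randomness or computation. In each *round*, the learner submits a vector-valued function $v_m(b)$ for every $m>n$, subject to the *budget*

$$\mathbb E\|v_m\|^2\le M.$$

It receives $\mathbb E[b_mv_m]$ with error at most $1$ in each coordinate.

To connect this to training, write a loss as $\psi(x,y)=\alpha(x)+y\beta(x)$. If a prediction $f_m$ depends only on the input, the only unknown part of its gradient is $\mathbb E[b_m\nabla\beta(f_m)]$. Requesting $P$ coordinates, each to within $B^{-1/2}$ times its root mean square, costs $M=PB$. The budget thus corresponds to parameters times batch size.

### 3.2 Key Challenges

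**The answer is not hidden.** Once level $2$ is learned, $y$ is the product of its tokens. A learner could wire the remaining layers as any binary tree and stop. An information bound alone therefore cannot show that the answer is wrong.

We show instead that equivariant training leaves many blocks interchangeable. No position outside a block can then attend strongly to it. Since $\phi'(1)=0$, the network suppresses the effect of flipping one bit of the all-ones input.

**Some tokens are found early.** Suppose a level with $N$ nodes is known. A token $i$ levels higher has about $N^{2^i}$ possible leaf sets, which suggests that a round advances by the largest $r$ with $N^{2^r}\le M$. However, the learner may also guess polynomially many tokens at height $r+1$, and these help in later rounds. Conceding that level in every round would lose the leading constant. We prove that the fraction of early discoveries decays doubly exponentially with height.

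### 3.3 Main Theorems

For $C\ge2$, define

$$\rho_C(u)=\lfloor\log_2(C/u)\rfloor,\qquad\gamma(C)=\int_0^1\frac{du}{\rho_C(u)}.$$

The function $\gamma$ is continuous and strictly decreasing. It satisfies

$$\gamma(2)=\sum_{r\ge1}\frac{2^{-r}}r=\ln2,\qquad\frac1{\log_2(eC)}\le\gamma(C)<\frac1{\lfloor\log_2C\rfloor},\tag{2}$$

where the lower bound follows from Jensen's inequality.

**Theorem 1 (Lower bound in the Log-ICoT model).** *Fix a link, $\nu,\delta>0$ and $C>2\nu+2+2\log_2G$. For every tree and every $B\ge k^C$, there is an $n^{-\nu}$-accurate oracle with the following property. Suppose an equivariant optimizer makes $\mathrm{poly}(k)$ queries in at most $(\gamma(C)-\delta)L$ stages. With probability $1-\exp(-k^{\Omega(1)})$, its output satisfies:*

*(a) If the input has exactly one entry $-1$, located in $S$, then $x_T\ge1-O(k^{-\delta})$, although $y=-1$.*

*(b) Both positions $m$ of level $L$ have $\mathbb E(x_m-b_m)^2\ge1-\exp(-k^{\Omega(1)})$.*

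Proposition 1 covers all large batches, all accurate oracles and all inputs. Hence no guarantee of that form holds for an equivariant optimizer with $o(\log k)$ stages.

**Theorem 2 (Speedup in the same model).** *Take the cosine link, $\nu>2$, $\delta>0$ and $B$ as in Theorem 1. There is an equivariant optimizer making at most $(\gamma(\nu)+\delta)L$ queries such that, for every tree and every $n^{-\nu}$-accurate oracle, with probability $1-\exp(-k^{\Omega(1)})$,*

$$|x_m-b_m|\le e^{-L^2/2}\quad\text{for all positions and all inputs.}\tag{3}$$

For the cosine link, (2) places the optimal number of stages between $L/(\log_2\nu+4)$ and $L/\lfloor\log_2\nu\rfloor$. At the accuracy of Proposition 1 with $\epsilon\le0.7$, we may take $C=9.5$. The intervals on which $\rho_{9.5}=3,4,5,6$ already contribute more than $0.251$ to $\gamma(9.5)$. The optimum then lies between $\frac14\log_2k$ and $\ln k$.

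**Theorem 3 (Exact constant).** *Fix $C>2$ and $\delta>0$, and let $M=k^C$.*

*(a) Let the tree be uniformly random. There is a valid oracle with the following property. If a target-only learner uses at most $(\gamma(C)-\delta)L$ rounds and outputs predictors $f_m:\{\pm1\}^n\to[-1,1]$, then with probability $1-O(L^{-2})$, both positions of level $L$ have*

$$\mathbb E(f_m-b_m)^2\ge1-\exp(-k^{\Omega(1)}).$$

*(b) For every tree and every valid oracle, $(\gamma(C)+\delta)L$ rounds suffice to achieve (3). The learner is the transformer (1) with level-dependent masks and cosine frequencies. It starts from zero and takes one rounded gradient step on the squared loss per round. With probability $1-1/k$, it also succeeds using empirical gradients on batches of size at most $k^C$.*

Part (a) becomes a bound on the final answer if the root is deleted. The last token is then a random $(k/2)$-parity whose chain is interleaved with that of a second parity.

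**Proposition 2 (Shortcut).** *There are a link and an equivariant optimizer for (1) that, under the hypotheses of Proposition 1, use one stage and with high probability achieve $|x_T-y|\le k^{-\omega(1)}$ on all but an $e^{-\Omega(k)}$ fraction of inputs.*

### 3.4 Proof Sketch

**Counting stages (Lemma 1).** At a level with $k^u$ nodes, one stage advances $\rho_C(u)$ levels. Summing the reciprocal of this speed gives $\gamma(C)L$.

**Symmetry breaks slowly (Lemmas 2 and 3).** If the $h$-blocks are interchangeable, the gradient at a higher position has equally large Fourier coefficients on all unions of a given number of blocks. Parseval's identity makes them small enough for the oracle to discard.

**Early discoveries die out (Lemmas 4 and 5).** To guess a leaf set, the learner must list a set containing the leaf sets of both children. If a fraction $f$ of one level is listed, only about $f^2$ of the next level has both children listed. An encoding argument makes this valid for adaptive learners. Over $J$ rounds, the total gain is a number of levels independent of $J$.

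**Skipping levels (Lemma 6).** On an average of $s$ signs, every odd multiple of the frequency $\pi s/2$ computes the same parity. Choosing a multiple near $\sqrt N$ raises the gradient signal from $N^{-s}$ to $N^{-s/2}$, which meets the lower bound.

## 4 Conclusion

The logarithmic length of Log-ICoT is necessary for equivariant training of its architecture, although its constant can be improved. When thinking tokens serve only as targets, a budget of $k^C$ saves exactly the factor $\gamma(C)$. Appendix A discusses the scope of these results.

## A Limitations and Future Directions

Both lower bounds choose the oracle's error adversarially, and Theorem 1 uses a large polynomial batch. The hardness theorem of Kim and Suzuki has the same features. Precise gradients on small batches can simulate sample-based algorithms (Abbe et al., 2021), and we make no claim about that regime.

Our bounds do not cover models whose predictions read the visible thinking tokens. A training phase that takes many steps while supervising many levels counts here as many stages.

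Two questions remain open for the fixed cosine link. One is the exact constant between Theorems 1 and 2. The other is whether $o(\log k)$ stages can give a small average error on the answer.

## B Proofs of Section 3

### B.1 Counting Stages

Let $u_h=\log_kN_h=1-(h-1)/L$ and $\Phi_C(h)=\int_{u_h}^1du/\rho_C(u)$.

The *$(C,\delta)$-schedule* starts at $h=1$ and moves from $h$ to $h+r$ until it reaches $L$. It takes $r=\rho_C(u_h)$ if $u_h\ge\delta/2$, and $r=1$ otherwise.

**Lemma 1.** *Let $C\ge2$ and $r=\rho_C(u_h)$.*

1. *$N_h^{2^r}\le k^C<N_h^{2^{r+1}}$.*
2. *$\Phi_C(h+jr+d)\le\Phi_C(h)+(j+d)/L$ for integers $j,d\ge0$ with $h+jr+d\le L+1$.*
3. *If $\Phi_C(h)\le\gamma(C)-\delta$, then $N_h\ge k^\delta$.*
4. *The $(C,\delta)$-schedule has at most $(\gamma(C)+\delta/2)L+O(1)$ moves.*

*Proof.* Part 1 restates the definition of $r$. Part 2 holds because $\rho_C(u)\ge r\ge1$ for $u\le u_h$. Part 3 follows from $\gamma(C)-\Phi_C(h)\le u_h$.

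For part 4, a move with $u_h\ge\delta/2$ raises $\Phi_C$ by exactly $1/L$ unless it crosses a jump of $\rho_C$. Only $O(1)$ such moves cross a jump. There are at most $\delta L/2$ moves with $u_h<\delta/2$. ∎

### B.2 Proof of Theorem 1

Differentiating (1) gives

$$\|\nabla x_m\|_1\le G\Bigl(2+\max_{\mathrm{lev}(j)<\mathrm{lev}(m)}\|\nabla x_j\|_1\Bigr),$$

so $\|\nabla x_m\|\le4G^L$. The loss gradient on one sample therefore has norm at most $U=8k^{1+\log_2G}$. With $\tau=n^{-\nu}$, the assumption on $C$ gives

$$Uk^{-C/2}\le\tau k^{-\Omega(1)}.\tag{4}$$

At a fixed query, the expected distance between the empirical and population gradients is at most $U/\sqrt B$. By (4) and McDiarmid's inequality,

$$\Pr[\text{this distance exceeds }\tau/2]\le\exp(-k^{\Omega(1)}).\tag{5}$$

Let $\Gamma_h$ be the group of level-preserving permutations $\pi$ with $\pi S=S$ and $\pi A_m=A_{\pi m}$ whenever $2\le\mathrm{lev}(m)\le h$. Let $V_h$ be the subspace of parameters fixed by $\Gamma_h$. Then $V_1\subseteq V_2\subseteq\cdots$. Every permutation of the $h$-blocks is realized by an element of $\Gamma_h$ that fixes all positions outside the moved blocks.

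**Lemma 2 (Symmetry of the gradient).** *Let $\theta\in V_h$, and let $\mathcal L_\ell$ be the level-$\ell$ part of the loss. Then $\nabla\mathcal L_\ell\in V_{\max(h,\ell)}$. If $h+r<L$, then also*

$$\sum_{\ell>h+r}\mathrm{dist}(\nabla\mathcal L_\ell,V_h)\le U\binom{N_h}{2^{r+1}}^{-1/2}.$$

*Proof.* Write $\psi_\ell(x,y)=\alpha(x)+y\beta(x)$, so that $|\beta'|\le2$. Put $g(m,A)=\mathbb E[\chi_A\nabla\beta(x_m)]$. Then

$$\nabla\mathcal L_\ell=\sum_{\mathrm{lev}(m)=\ell}\mathbb E\nabla\alpha(x_m)+\sum_{\mathrm{lev}(m)=\ell}g(m,A_m).$$

Relabeling positions gives $x_{\pi m}(\pi b;\pi\theta)=x_m(b;\theta)$. Hence the first sum lies in $V_h$, and

$$g(\pi m,\pi A)=\pi g(m,A)\qquad(\pi\in\Gamma_h).$$

Elements of $\Gamma_{\max(h,\ell)}$ permute the terms of the second sum, which proves the first claim. The root term $g(T,S)$ lies in $V_h$.

Now let $h+r<\ell\le L$. Then $A_m$ is a union of $s=2^{\ell-h}$ blocks, with $2^{r+1}\le s\le N_h/2$. Permuting the blocks while fixing $m$ shows that $\|g(m,A)\|$ is the same for all unions $A$ of $s$ blocks. By Parseval's identity,

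$$\binom{N_h}s\|g(m,A_m)\|^2\le\mathbb E\|\nabla\beta(x_m)\|^2\le(8G^L)^2.$$

Summing the resulting bounds over fewer than $k$ positions proves the second claim. ∎

**Lemma 3 (Symmetric parameters fail).** *Let $\kappa=\|\phi''\|_\infty/2$. Suppose $\theta\in V_h$ and $N=N_h\ge\max(4,9\kappa+1)$. On the inputs of Theorem 1(a), $x_T\ge1-1/(N-1)$. Both positions of level $L$ have*

$$\mathbb E(x_m-b_m)^2\ge1-2\binom N{N/2}^{-1/2}.$$

*Proof.* Let $\mathcal B$ be the block containing the entry $-1$, and take $m>n$ outside $\mathcal B$. At least $N-1$ blocks do not contain $m$, and $\mathcal B$ is one of them. Swapping two such blocks fixes $m$ and $\theta$, so $m$ gives them equal attention. Its attention on $\mathcal B$ is therefore at most $1/(N-1)$.

We show by induction on the level that $1-x_m\le1/(N-1)$ for all $m\notin\mathcal B$. Inputs outside $\mathcal B$ equal $1$. At a higher position, the induction hypothesis gives

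$$1-z_m\le\frac2{N-1}+\frac1{N-1}.$$

Since $\phi(1)=1$ and $\phi'(1)=0$,

$$1-x_m\le\kappa(1-z_m)^2\le\frac{9\kappa}{(N-1)^2}\le\frac1{N-1}.$$

The root lies outside $\mathcal B$, so the first claim follows.

For $m$ at level $L$, the coefficient $\mathbb E[\chi_Ax_m]$ is the same for all unions $A$ of $N/2$ blocks. Parseval's identity gives $|\mathbb E[b_mx_m]|\le\binom N{N/2}^{-1/2}$. Expanding the square finishes the proof. ∎

*Proof of Theorem 1.* The oracle finds the least $h$ for which the population gradient is within $\tau/2$ of $V_h$, and returns its projection onto $V_h$. If there is no such $h$, or if the projection is not $\tau$-accurate, it returns the empirical gradient. This oracle is always valid.

Consider the ideal run in which the projection is always returned. We maintain an index $h$, initially $1$, such that all answers so far lie in $V_h$. By equivariance, the iterate lies in $V_h$ too.

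Suppose $N_h\ge k^\delta$, and put $r=\rho_C(u_h)=O(1)$. By Lemma 1(1) and (4), the bound in Lemma 2 is less than $\tau/2$. There are three cases for the next stage.

- *It has one query.* The gradient is within $\tau/2$ of $V_{h+r}$, so the answer lies in $V_{h+r}$.
- *It supervises one level $\ell\le h+r$.* The first claim of Lemma 2, applied at each query, keeps all answers in $V_{h+r}$.
- *It supervises one level $\ell>h+r$.* The second claim, applied at each query, keeps all answers in $V_h$.

We may therefore replace $h$ by $h+r$, which raises $\Phi_C$ by at most $1/L$. By Lemma 1(3), the condition $N_h\ge k^\delta$ persists through $(\gamma(C)-\delta)L$ stages. Lemma 3 then gives (a) and (b) for the ideal run.

The ideal run does not depend on the samples. By (5) and a union bound over its queries, the actual run agrees with it with probability $1-\exp(-k^{\Omega(1)})$. ∎

### B.3 Proof of Theorem 3(a)

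The oracle returns $\mathbb E[b_mv_m]$ after replacing by zero every coordinate of absolute value at most $1$. We fix the learner's random seed and assume that it uses at most $L$ rounds.

A *candidate* in a round is a pair $(m,A)$, with $m\ne T$, such that some coordinate of $\mathbb E[\chi_Av_m]$ exceeds $1$ in absolute value. By Parseval's identity, each position has at most $M$ candidates. A pair $(m,A)$ is *true* if $A=A_m$, and a true candidate is a *hit*. A non-root position without a hit receives the answer zero.

Let $H_t(a)$ count the hits at levels above $a$ in rounds $1,\dots,t$. Let $\mathcal T_a$ consist of $S$ and the tree up to level $a$. We use two facts.

**Uniformity.** Given $\mathcal T_a$, the leaf sets at level $a+i$ form a uniformly random ordered partition of the $a$-blocks into groups of size $2^i$.

**Encoding.** Given $\mathcal T_a$, the first $t$ rounds can be replayed from the list of hits above level $a$. A hit is specified by its round and its index among that round's candidates, so it has at most $Z=LkM$ possible codes. Hence at most $(Z+1)^{\lfloor Q\rfloor}$ histories have $H_t(a)\le Q$.

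**Lemma 4 (Adaptive lists).** *Let $i\ge1$ be a constant and let $N_a\ge k^{\Omega(1)}$. Let $\mathcal C$ be a set of pairs at level $a+i$, determined by $\mathcal T_a$ and the queries of round $t+1$. For deterministic $Q,\Lambda\ge0$, put*

$$Y=L^3\bigl(Q+\Lambda N_a^{-2^i}\bigr),$$

*and suppose $Y=o(N_a)$. Then*

$$\Pr\bigl[H_t(a)\le Q,\ |\mathcal C|\le\Lambda,\ \mathcal C\text{ has more than }Y\text{ true pairs}\bigr]=O(L^{-3}).$$

*Proof.* Condition on $\mathcal T_a$. Put $s=2^i$ and $p=\lfloor Y\rfloor+1$. A set of $p$ distinct pairs can all be true only if their positions are distinct. By uniformity, this has probability at most

$$\binom{N_a-ps}s^{-p}\le(cN_a^{-s})^p$$

for a constant $c$. A fixed list of at most $\Lambda$ pairs therefore contains $p$ true pairs with probability at most

$$(ec\Lambda N_a^{-s}/p)^p\le(ec/L^3)^p.$$

By encoding, at most $(Z+1)^{\lfloor Q\rfloor}$ lists need to be considered. We have $p\ge L^3\lfloor Q\rfloor+1$. Also $(Z+1)(ec/L^3)^{L^3}\le1$, because $Z=2^{O(L)}$. The union bound is thus at most $ec/L^3$. ∎

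**Lemma 5 (Early discoveries die out).** *Fix $\eta\in(0,1)$ and integers $r,J\ge1$. Let $D$ be the least integer with $\eta2^{D-1}>1$. Suppose $N=N_h\ge k^{\Omega(1)}$ and $M\le N^{2^{r+1}-\eta}$. Then*

$$\Pr\bigl[H_t(h)=0\ \text{ and }\ H_{t+J}(h+rJ+D)>0\bigr]=O(L^{-3}).$$

*Proof.* We write $\lesssim$ for an inequality up to a deterministic factor $L^{O(1)}$, whose exponent may depend on $r,J,D$. Every level $a$ within $O(1)$ of $h$ has $N_a=\Theta(N)$.

Let $e_0=1$ and $e_d=2^{d-1}$ for $d\ge1$. We prove by induction on $j\le J$ that, on the event $H_t(h)=0$ and outside an event of probability $O(L^{-3})$,

$$H_{t+j}(h+rj+d)\lesssim N^{1-\eta e_d}\qquad(0\le d\le D).\tag{6}$$

For $d=D$ the bound is less than $1$, so the count is zero. The case $j=J$ therefore proves the lemma. The case $j=0$ is immediate.

Assume (6) for $j$. Write $a=h+rj$, $a'=a+r$ and $H=H_{t+j}$. We bound the hits above level $a'$ in the next round.

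*Step 1: Level $a'+1$.* Apply Lemma 4 with base $a$ and $i=r+1$ to the candidates at this level. Here $Q\lesssim N^{1-\eta}$ and $\Lambda=NM$. Since $\Lambda N^{-2^{r+1}}\le N^{1-\eta}$, the number of hits is $\lesssim N^{1-\eta}$.

*Step 2: Levels $a'+2,\dots,a'+D+1$.* Consider the candidates $(m,A)$ at these levels that have the correct size $|A|=2^{\mathrm{lev}(m)-1}$. Call a union of $a$-blocks *listed* if it is contained in one of these sets $A$. Each $A$ contains $O(1)$ blocks, so there are $O(NM)$ listed sets. They are determined by $\mathcal T_a$ and the queries.

Call a position *marked* if its leaf set is listed, and let $Y_d$ count the marked positions at level $a'+d$. At the levels under consideration, a position with a hit is marked, and both children of a marked position are marked. We claim that

$$Y_d\lesssim N^{1-\eta2^{d-2}}\qquad(2\le d\le D+1).\tag{7}$$

For $d=2$, pair every position of level $a'+2$ with every listed set. Apply Lemma 4 with base $a$, $i=r+2$, $Q\lesssim N^{1-\eta}$ and $\Lambda=O(N^2M)$. Since $\Lambda N^{-2^{r+2}}=O(1)$, this gives (7).

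Now suppose (7) holds for some $d\le D$. Form all pairs $(m,A_p\cup A_q)$, where $m$ is at level $a'+d+1$ and $p,q$ are marked positions at level $a'+d$. This list is determined by $\mathcal T_{a'+d}$ and the queries. It contains a true pair for each marked position of level $a'+d+1$. Its size is at most

$$NY_d^2\lesssim N^{3-\eta2^{d-1}}.$$

Moreover, (6) gives

$$H(a'+d)\le H(a+d)\lesssim N^{1-\eta2^{d-1}}.$$

Lemma 4 with base $a'+d$ and $i=1$ now gives (7) for $d+1$.

*Step 3: Higher levels.* By (6), $H(a+D)=0$. Given $\mathcal T_{a+D}$, only one history has this property, so only one list of candidates needs to be considered. The leaf set of a non-root position above level $a'+D+1$ is a union of between $2^{r+2}$ and $N_{a+D}/2$ of the $(a+D)$-blocks. By uniformity, the probability of any hit at these levels is at most

$$NM\binom{N_{a+D}}{2^{r+2}}^{-1}=O(1/N).$$

*Step 4: Closing the induction.* The count $H_{t+j+1}(a'+d)$ is at most $H(a+d)$ plus the number of new hits above level $a'+d$. Steps 1–3 bound the latter by $\lesssim N^{1-\eta e_d}$. This proves (6) for $j+1$. Lemma 4 was applied $O(1)$ times in total. ∎

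*Proof of Theorem 3(a).* Choose $\eta\in(0,1)$ with $\gamma(C+\eta)\ge\gamma(C)-\delta/3$. Take $D$ from Lemma 5 and an integer $J\ge3D/\delta$. Divide the $R\le(\gamma(C)-\delta)L$ rounds into phases of $J$ rounds, padding the last phase with empty rounds.

Start at $h=1$. For each phase, put $r=\rho_{C+\eta}(u_h)$ and replace $h$ by $h+rJ+D$. By Lemma 1(2), at every phase boundary,

$$\Phi_{C+\eta}(h)\le\lceil R/J\rceil\frac{J+D}L\le\gamma(C)-\frac{2\delta}3+o(1)\le\gamma(C+\eta)-\frac\delta4.$$

Thus $N_h\ge k^{\delta/4}$ and $r=O(1)$ throughout. Lemma 1(1) gives $N_h^{2^{r+1}}>k^{C+\eta}\ge MN_h^\eta$, so Lemma 5 applies to every phase with uniform constants. There are at most $L$ phases. With probability $1-O(L^{-2})$, no hit occurs above the final level $h$.

Given $\mathcal T_h$, let $f_m^0$ be the output on the unique history with no such hit. For $m$ at level $L$, the set $A_m$ is uniform among $W=\binom{N_h}{N_h/2}$ possibilities. By Parseval's identity, at most $W^{1/2}$ of them satisfy $|\mathbb E[\chi_Af_m^0]|>W^{-1/4}$. Outside a further event of probability $2W^{-1/2}$, both squared errors are therefore at least $1-2W^{-1/4}$. Since $W=\exp(k^{\Omega(1)})$, the claim follows. ∎

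### B.4 Proofs of Theorems 2 and 3(b)

**Lemma 6 (Gradient signal).** *Let $X_1,\dots,X_N$ be independent uniform signs, and let $I\subset[N]$ have even size $s\le N/2$. Put $z=\sum_j\sigma_j(w)X_j$ and $\varphi(z)=(-1)^{s/2}\cos\omega z$, where $\xi=\omega/N\in(0,\pi/4]$. At $w=0$,*

$$\partial_{w_j}\mathbb E[\chi_I(X)\varphi(z)]=\Delta\Bigl(\mathbf 1_{j\in I}-\frac sN\Bigr),\qquad\Delta=\xi\sin^{s-1}\!\xi\,\cos^{N-s-1}\!\xi,$$

*and $\partial_{w_j}\mathbb E[\varphi(z)^2]=0$.*

*Proof.* Factoring $\mathbb E[\chi_Ie^{\mathrm i\omega z}]$ over the coordinates gives

$$F:=\mathbb E[\chi_I\varphi(z)]=\prod_{j\in I}\sin(\omega\sigma_j)\prod_{j\notin I}\cos(\omega\sigma_j).$$

At uniform attention, $\partial F/\partial\sigma_j$ equals $\omega F\cot\xi$ for $j\in I$ and $-\omega F\tan\xi$ otherwise. The softmax Jacobian subtracts the mean and divides by $N$. This gives the formula with $\Delta=\xi F(\cot\xi+\tan\xi)$.

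The derivatives of $\mathbb E[\varphi(z)^2]$ are equal by symmetry. They sum to zero because the softmax is shift-invariant, so each vanishes. ∎

**The common schedule.** Let $C_0=\nu$ for Theorem 2 and $C_0=C$ for Theorem 3(b). Choose $C'\in[2,C_0)$ with $\gamma(C')\le\gamma(C_0)+\delta/4$. Both algorithms follow the $(C',\delta)$-schedule, which has at most $(\gamma(C_0)+\delta)L$ moves by Lemma 1(4).

A move from $h$ trains levels $h+1,\dots,h+r$. Let $N$ be the number of positions at level $h$. Their true tokens are independent uniform signs. A token $b_m$ at level $h+i$ is the product of a set $I_m$ of $s=2^i$ of them. The schedule ensures

$$s=O(1),\qquad N\ge2s,\qquad N^s=O(k^{C'}).$$

We maintain the invariant that all levels up to $h$ have error at most $\zeta=e^{-L^2/2}$ on every input. The derivatives involved are polynomially bounded, so replacing these states by their true tokens changes the gradients below by $k^{-\omega(1)}$.

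**The forward error.** Suppose a position gives equal logits to keys of error at most $\zeta$ whose product is its token, and gives every other key a logit smaller by at least $L^2$. Its preactivation is then within $\zeta+2Te^{-L^2}\le2\zeta$ of the average of the true keys. Each link used below has the correct value and zero derivative at that average, and its second derivative is $O(k)$. The new error is therefore

$$O(k\zeta^2)\le\zeta.\tag{8}$$

*Proof of Theorem 2.* At each position of levels $h+1,\dots,h+r$, set the logits to $L^2$ on level $h$ and to zero elsewhere. Query the loss $\psi(x,y)=-xy$ on these levels.

The attention of these positions outside level $h$ is $k^{-\omega(1)}$. The contribution of other positions' losses to the derivative in $w_{j,m}$ is therefore also $k^{-\omega(1)}$. Apply Lemma 6 with $\omega=\pi$, together with (5). Up to a sign determined by $s$, the returned entry for a key $j$ at level $h$ is

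$$\Delta(\mathbf 1_{j\in I_m}-s/N)+O(n^{-\nu}),\qquad\Delta=\Theta(N^{-s})=\Omega(k^{-C'}).$$

Since $C'<\nu$, thresholding at $\Delta(1/2-s/N)$ recovers $I_m$.

Put $I_j=\{j\}$ at level $h$. The children of $m$ are the positions $j$ one level below it with $I_j\subseteq I_m$. Set their logits to $L^2$ and all other logits of $m$ to zero. By (8), the invariant is preserved. At the end, give the root logit $L^2$ on both positions of level $L$ and zero elsewhere.

Each of these operations commutes with level-preserving permutations. The queried parameters are deterministic as long as recovery succeeds, so a union bound in (5) completes the proof. ∎

*Proof of Theorem 3(b).* Mask each position trained in the move from $h$ so that it attends only to level $h$. Give it the link $(-1)^{s/2}\cos\omega z$, where $\omega$ is the largest odd multiple of $\pi s/2$ not exceeding $\max(\sqrt N,\pi s/2)$. These choices do not depend on the tree.

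If $p$ of $s$ signs are negative, their average is $1-2p/s$. At this point the link equals $(-1)^p$ and has zero derivative, as (8) requires.

In every move, either $N\ge k^{\delta/2}$, or $s=2$ and $N\ge4$. In both cases $\xi=\Theta(N^{-1/2})$ and $\xi\le\pi/4$. Thus $\cos^N\xi=\Theta(1)$, and

$$\Delta=\Theta(N^{-s/2}).$$

By Dirichlet's approximation theorem, some $K\in\{L^2,2L^2,3L^2\}$ has $Ks/N$ within $1/4$ of an integer $K_0$. Starting from zero, take one gradient step on $\frac12\mathbb E(x_m-b_m)^2$ in the variables $w_m$, with step size $K/\Delta$. Round to the nearest integer and leave the earlier levels unchanged.

Suppose each gradient entry has error at most $\Delta/(8K)$. By Lemma 6, the logit before rounding is within $1/4+1/8+o(1)$ of $K\mathbf 1_{j\in I_m}-K_0$, so it rounds to that value. By (8), the invariant is preserved. The root needs no training: it attends uniformly to level $L$ and uses the cosine link.

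It remains to check the cost. The learner can compute the label-free term $\mathbb E[x_m\nabla_{w_m}x_m]$ itself. For the other term, it submits $v_m=(8K/\Delta)\nabla_{w_m}x_m$. At zero logits $|\partial_{w_{j,m}}x_m|\le2\xi$, so

$$\mathbb E\|v_m\|^2=O(NK^2\xi^2/\Delta^2)=O(L^4N^s)\le k^C.$$

Finally, each entry of a one-sample gradient is at most $4\xi$ in absolute value. By Hoeffding's inequality, fresh batches of size

$$O(LK^2\xi^2/\Delta^2)=O(L^5N^{s-1})\le k^C,$$

with $s$ the largest value in the move, give the required accuracy in all entries and all rounds with probability $1-1/k$. ∎

### B.5 Proof of Proposition 2

The construction iterates a folding map, as in Telgarsky (2016). Let $\mu$ be the average of the $2^{L-1}$ tokens of level $2$. Exactly $2^{L-2}(1-\mu)$ of them are negative, so

$$y=\cos(2^{L-2}\pi\mu).$$

By Hoeffding's inequality, $|\mu|\le0.1$ on all but an $e^{-\Omega(k)}$ fraction of inputs.

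Put $p(v)=0.4+v/10$. Let $\phi(z)=z^2-1$ on $[0,0.1]$ and $\phi=1$ on $[0.9,1]$. For $|\mu|\le0.1$ and $|v|\le1$, prescribe

$$\phi\Bigl(\frac{1+\mu}2\Bigr)=p(\cos8\pi\mu),\qquad\phi\Bigl(\frac{1+p(v)}2\Bigr)=p(2v^2-1),\qquad\phi\Bigl(\frac{3+p(v)}4\Bigr)=\sin\frac{\pi v}2.$$

These three conditions concern $[0.45,0.55]$, $[0.65,0.75]$ and $[0.825,0.875]$. All five intervals are disjoint, and each formula stays in $[-1,1]$ near its interval. A partition of unity extends them to a smooth even link that does not depend on $k$.

Use the following attention, uniform within each level. The last column assumes that level $2$ is exact and that $|\mu|\le0.1$.

| Level | Attention | State |
|---|---|---|
| $3$ | all on level $2$ | $\mu^2-1$ |
| $4$ | all on level $3$ | $1$ |
| $5$ | half on level $2$, half on level $4$ | $p(\cos8\pi\mu)$ |
| $6\le\ell\le L$ | half on level $\ell-1$, half on level $4$ | $p(\cos2^{\ell-2}\pi\mu)$ |
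| $L+1$ | one quarter on level $L$, the rest on level $4$ | $\sin(\pi y/2)=y$ |

To give level $\ell$ mass $q$, use the logit $L^2+\ln(q/N_\ell)$ there, with logit zero on unused levels. This realizes the table up to error $k^{-\omega(1)}$. The logits depend only on levels, so they are a valid initialization for an equivariant optimizer.

Initialize the logits of level $2$ at zero and apply the first stage of Log-ICoT to them alone. That stage does not depend on the other logits. By Proposition 1, level $2$ then has error $k^{-\omega(1)}$. The remaining layers amplify errors by at most $O(G^L)=\mathrm{poly}(k)$. Hence $|x_T-y|\le k^{-\omega(1)}$ whenever $|\mu|\le0.1$. ∎
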